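\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Res}{\mathcal{R}}

\title{Sharp Uniform Rates for Decentralized Smoothing ADMM in Quantile Regression with Non-Convex Sparse Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sensor networks that fit sparse quantile regression models need convergence guarantees that survive nearly degenerate data. This paper provides such guarantees for the decentralized smoothing alternating direction method of multipliers (DSAD) with the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD). We prove that the whole primal-dual sequence converges, with relaxed smoothing conditions and no rank or boundedness assumption. We also prove that an $\epsilon$-KKT point is reached in $O(\epsilon^{-2})$ communication rounds. A parallel coefficient update with a different schedule reduces this to $O(\epsilon^{-3/2})$ rounds, using the same messages and a single loop. The parameters are explicit, and neither they nor the bounds involve an error-bound constant. For a fixed number of predictors, the bounds are polynomial in the sample and network sizes. Lower bounds show that both exponents are exact, and that no fixed penalty and smoothing parameters give a better uniform exponent than $3/2$.
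\end{abstract}

\section{Introduction}
Networked devices often have to learn a common model without pooling their measurements. When the noise is heavy-tailed, quantile regression \cite{koenker} is a natural choice, and MCP \cite{mcp} or SCAD \cite{scad} can select predictors with less bias than the $l_1$ norm. The resulting problem is non-convex, and both the loss and the penalty are non-smooth.

Mirzaeifard, Ghaderyan and Werner \cite{dsad} proposed DSAD for this problem, building on the centralized method of \cite{siad}. It couples the nodes by a total variation term, increases the penalty parameters as $k^{1/2}$, and decreases the smoothing as $k^{-1/2}$. Their Theorem~1 states convergence to a KKT point, and its proof reports a stationarity rate of $o(k^{-1/4})$. That proof bounds the increments by $o(k^{-3/4})$, which does not by itself imply that the iterates converge.

Faster rates are known for related methods. Variable smoothing \cite{bohm} and smoothing ADMM \cite{yuan} need $O(\epsilon^{-3})$ iterations, and accelerated minimax methods need $\tilde O(\epsilon^{-5/2})$ \cite{ljj}; see \cite{pan} for oracle lower bounds. Under error bounds, fixed-parameter methods achieve $O(\epsilon^{-2})$, and even linear convergence on suitable problems \cite{zhangluo,lycm}. However, their admissible parameters and rate constants depend on Hoffman or subtransversality moduli, which are unknown in practice and unbounded over bounded sets of data. For vanishing smoothing, Tao \cite{tao} proves primal convergence of a full-splitting method on a compact set, for power schedules that decay strictly faster than $k^{-1/2}$.

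To our knowledge, no single-loop method for this problem was known to beat $\epsilon^{-2}$ uniformly over the data. The contributions of this paper are:
\begin{itemize}
\item A parallel variant of DSAD with the uniform rate $k^{-2/3}$, that is, $O(\epsilon^{-3/2})$ rounds, and the uniform rate $k^{-1/2}$ for DSAD itself.
\item Convergence of all primal and dual iterates of both methods, for every design matrix and starting point.
\item Matching lower bounds, and a proof that the same iteration with fixed parameters has no uniform rate at all.
\end{itemize}

Several tools are borrowed. The parallel update is the usual proximal linearization \cite{gu}. Its potential combines the step monotonicity of \cite{heyuan} with the idea of adding squared velocities to a Lagrangian \cite{brayton}; see \cite{lycm,cp} for related non-convex analyses. The rates rest on an explicit bound on near-critical values in the spirit of Yomdin \cite{yomdin}. Josz \cite{josz} showed that tame geometry improves the rate of smooth gradient descent. The rescaled potential in our convergence proof is inspired by \cite{kmp}, and the cut argument for consensus comes from \cite{benameur}.

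\noindent\textit{\textbf{Mathematical Notations}}: Model vectors and matrices are bold, while the stacked variables in the proofs are not. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_Q^2=x\T Qx$, and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\partial$ for the sub-differential and $\textbf{Prox}_f(w;t)$ for any minimizer of $f+\|\cdot-w\|^2/(2t)$.

\section{Problem formulation}
Consider a connected undirected graph with $L\ge2$ nodes, edge set $\mathcal E$, and neighborhoods $\mathcal N_l$. Node $l$ holds $\X^{(l)}\in\mathbb R^{M\times(P+1)}$, whose last column consists of ones, and $\y^{(l)}\in\mathbb R^M$. Stacking gives $\X$, with rows $\xb_i\T$, and $\y\in\mathbb R^n$, where $n=LM$. For $\tau\in(0,1)$, the network seeks to solve
\begin{equation}
\min_{\w}\ \sum_{i=1}^n\rho_\tau(y_i-\xb_i\T\w)+nP_{\lambda,\gamma}(\w),\qquad P_{\lambda,\gamma}(\w)=\sum_{p=1}^Pg_{\lambda,\gamma}(w_p),
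\end{equation}
where $\rho_\tau(t)=\frac12|t|+(\tau-\frac12)t$.

We use the following properties of MCP ($\gamma>1$) and SCAD ($\gamma>2$). The function $g_{\lambda,\gamma}$ is even, non-negative, $\lambda$-Lipschitz, and zero at the origin. It equals $\lambda|t|$ minus a convex function with $\varrho$-Lipschitz derivative, where $\varrho=1/\gamma$ for MCP and $\varrho=1/(\gamma-1)$ for SCAD. It is a polynomial of degree at most two on each interval cut out by the \emph{knots} $0,\pm\lambda,\pm\gamma\lambda$, and its second derivative on $(\lambda,\gamma\lambda)$ is $-\varrho$.

The KKT conditions, as in \cite{dsad}, are
\begin{equation}\label{kkt}
\X\T\bPsi\in n\,\partial P_{\lambda,\gamma}(\w),\qquad \Psi_i\in\partial\rho_\tau(z_i)\ \ \forall i,\qquad \z+\X\w=\y .
\end{equation}
Given local estimates $\w_l$ and stacked vectors $\z,\bPsi$, the \emph{KKT residual} $\Res$ is the infimum of all $\epsilon$ for which some $\hat\w,\hat\z$ satisfy $\Psi_i\in\partial\rho_\tau(\hat z_i)$ for all $i$ and
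\begin{equation}\label{res}
\max\Big\{\max_l\|\w_l-\hat\w\|,\ \|\z-\hat\z\|,\ \|\hat\z+\X\hat\w-\y\|,\ \dist\big(\X\T\bPsi,n\,\partial P_{\lambda,\gamma}(\hat\w)\big)\Big\}\le\epsilon .
\end{equation}
It measures both consensus and stationarity for the unsmoothed, centralized problem. A point with $\Res\le\epsilon$ is an $\epsilon$-KKT point.

\section{Decentralized Smoothing ADMM}
Let $f(t,\mu)=|t|$ if $|t|\ge\mu$ and $f(t,\mu)=\frac{t^2}{2\mu}+\frac\mu2$ otherwise, and put $h(\z,\mu)=\sum_if(z_i,\mu)$. With the sign of $\bPsi$ chosen to agree with \eqref{kkt}, the smoothed augmented Lagrangian of \cite{dsad} is
\begin{align}
\bar{\mathcal L}={}&\sum_{l}\Big(\tfrac12h(\z_l,\mu)+(\tau-\tfrac12)\mathbf 1\T\z_l+MP_{\lambda,\gamma}(\w_l)+\bPsi_l\T\mathbf r_l+\tfrac{\sigma_\Psi}2\|\mathbf r_l\|^2\Big)\nonumber\\
&+\omega\sum_{\{l,j\}\in\mathcal E}h(\g_{lj}-\g_{jl},\mu)+\sum_l\sum_{j\in\mathcal N_l}\Big(\bxi_{lj}\T(\w_l-\g_{lj})+\tfrac{\sigma_\xi}2\|\w_l-\g_{lj}\|^2\Big),
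\end{align}
where $\mathbf r_l=\y^{(l)}-\X^{(l)}\w_l-\z_l$. For $c,d,\beta>0$, iteration $k$ uses
\begin{equation}\label{sched}
\sigma_\Psi=cs_k,\quad\sigma_\xi=ds_k,\quad\mu=\mu_k,\qquad s_k=k^\alpha,\quad\mu_k=\beta k^{\alpha-1}.
\end{equation}

DSAD takes $\alpha=\frac12$ and updates $\w_l$ by one cyclic sweep of exact coordinate minimizations of $\bar{\mathcal L}$. The parallel variant, PDSAD, takes $\alpha=\frac13$ and minimizes $\bar{\mathcal L}+\frac{s_k}2\|\w_l-\w_l^{(k-1)}\|^2_{\mathbf T_l}$, where
\[
\mathbf T_l=(\chi+c\|\X^{(l)}\|^2)\mathbf I-c(\X^{(l)})\T\X^{(l)},\qquad\chi>0.
\]
With $\Upsilon_l=\chi+c\|\X^{(l)}\|^2+d|\mathcal N_l|$, this is the coordinatewise thresholding
\begin{equation}\label{par}
\w_l^{(k)}=\textbf{Prox}_{P_{\lambda,\gamma}}\Big(\w_l^{(k-1)}+\frac{\mathbf a_l}{s_k\Upsilon_l};\frac M{s_k\Upsilon_l}\Big).
\end{equation}
Here $\mathbf a_l=(\X^{(l)})\T(\bPsi_l+\sigma_\Psi\mathbf r_l)-\sum_{j\in\mathcal N_l}(\bxi_{lj}+\sigma_\xi(\w_l-\g_{lj}))$ is evaluated at the previous iterate. Algorithm~\ref{alg} summarizes both methods.

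\begin{algorithm}[t]
\caption{DSAD and PDSAD for Penalized Quantile Regression}\label{alg}
Choose any initial $\w_l,\z_l,\g_{lj},\bPsi_l,\bxi_{lj}$\;
\For{$k=1,2,\dots$}{
Set $\sigma_\Psi,\sigma_\xi,\mu$ by \eqref{sched}\;
Update each $\w_l$ by one sweep (DSAD) or by \eqref{par} (PDSAD), and send it to $\mathcal N_l$\;
Minimize $\bar{\mathcal L}$ over each $\z_l$ and each pair $(\g_{lj},\g_{jl})$\;
Add $\sigma_\Psi\mathbf r_l$ to $\bPsi_l$ and $\sigma_\xi(\w_l-\g_{lj})$ to $\bxi_{lj}$\;
}
\end{algorithm}

Let $\iota=\min_{0<|S|\le L/2}\mathrm{cut}(S)/|S|\ge2/L$, where $\mathrm{cut}(S)$ counts the edges leaving the node set $S$. Define
\begin{gather*}
\omega_0=\max\{\tau,1-\tau\}\max_l\|(\X^{(l)})\T\|_\infty+M\lambda,\qquad m=\min\Big\{2c,\frac d{2\omega}\Big\},\\
N=\sum_{i=0}^{P+1}\binom{2n+10P}{i}\le(2n+10P+1)^{P+1}.
\end{gather*}
Write $\Res_k$ for the residual of iterate $k$, and $R=\sup_{k,l}\|\w_l^{(k)}\|$. The letter $C$ denotes positive quantities that may change from line to line. Each is bounded by a universal polynomial in
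\[
n,\ P,\ \|\X\|,\ \|\y\|,\ \lambda,\ \varrho,\ R,\ c^{\pm1},\ d^{\pm1},\ \beta^{\pm1},\ \omega^{\pm1},\ (\iota\omega-\omega_0)^{-1},
\]
together with $(m\beta-1)^{-1}$ for DSAD or $\chi^{\pm1}$ for PDSAD.

\begin{theorem}[Global Convergence and Uniform Rates]\label{main}
Let $\iota\omega>\omega_0$. For DSAD assume $m\beta>1$, and for PDSAD take $\chi\ge16M\varrho/(m\beta)$. Then the following hold for all data and starting points.
\begin{enumerate}
\item[(a)] All primal and dual iterates converge, and $\sum_k\|\w_l^{(k)}-\w_l^{(k-1)}\|<\infty$. In particular, $R<\infty$. The $\w_l^{(k)}$ have a common limit $\w^*$, and $(\w^*,\z^*,\bPsi^*)$ satisfies \eqref{kkt}.
\item[(b)] For every integer $K\ge C$ and every $\epsilon>0$,
\begin{equation}\label{count}
\#\{k:\ K<k\le2K,\ \Res_k>\epsilon\}\le CK^\alpha\min\{N\epsilon^{-1},\epsilon^{-2}\}.
\end{equation}
Thus at least half of these iterates have $\Res_k\le CNK^{-1/2}$ for DSAD, and $\Res_k\le C\min\{NK^{-2/3},K^{-1/3}\}$ for PDSAD. For $\epsilon\le1$, an $\epsilon$-KKT point occurs within $C(N/\epsilon)^2$ and $C(N/\epsilon)^{3/2}$ rounds, respectively.
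\item[(c)] The factor $N$ disappears asymptotically:
\[
\limsup_{K\to\infty}\ K^{1-\alpha}\Big(\frac1K\sum_{K<k\le2K}\Res_k^2\Big)^{1/2}\le C.
\]
\end{enumerate}
\end{theorem}

The condition $m\beta>1$ means $\beta c>\frac12$ and $\beta d>2\omega$, whereas \cite{dsad} requires $\beta c\ge\sqrt{3/2}$ and $\beta d\ge\sqrt{20}\,\omega$. PDSAD allows any $c,d,\beta>0$. The two remarks after the proof discuss $R$ and $\iota$.

\begin{proof}
The proof has six steps. Steps 1--4 do not use $\iota\omega>\omega_0$, and their constants $C$ do not involve $R$.

\smallskip
\noindent{\em Step 1. Two-block form:}
Optimality in $(\g_{lj},\g_{jl})$ gives $\bxi_{lj}^{(k)}=-\bxi_{jl}^{(k)}$ for $k\ge1$. Adding the two multiplier updates then gives $\g_{lj}^{(k)}+\g_{jl}^{(k)}=\w_l^{(k)}+\w_j^{(k)}$ for $k\ge2$. Let $x$ stack the $\w_l$, and put $r(x)=M\sum_lP_{\lambda,\gamma}(\w_l)$. With one block for each edge $l<j$, define
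\begin{gather*}
Ax-b=\big(\sqrt c\,(\y-\X^{(\cdot)}\w_\cdot),\ \sqrt{d/2}\,(\w_l-\w_j)\big),\\
\zeta=\big(\sqrt c\,\z,\ \sqrt{d/2}\,(\g_{lj}-\g_{jl})\big),\qquad v=\big(\bPsi/\sqrt c,\ \sqrt{2/d}\,\bxi_{lj}\big),
\end{gather*}
where $\X^{(\cdot)}\w_\cdot$ stacks the vectors $\X^{(l)}\w_l$. Let $B$ be the box of all $v$ with $\Psi_i\in[\tau-1,\tau]$ and $|\xi_{lj,p}|\le\omega$, and let
\[
\phi(v)=\sum_i(\Psi_i-\tau)(\Psi_i-\tau+1)+\sum_{\{l,j\}\in\mathcal E}\sum_p\frac{\xi_{lj,p}^2-\omega^2}{2\omega}.
\]
This separable quadratic is $m$-strongly convex in $v$, and $-C\le\phi\le0$ on $B$.

Since $f(t,\mu)=\max_{|a|\le1}\{at+\frac\mu2(1-a^2)\}$, the smoothed loss and total variation terms add up to
\[
H_\mu(\zeta)=\max_{v\in B}\{\langle v,\zeta\rangle-\mu\phi(v)\}\ \ge\ H_0(\zeta)\ \ge\ 0 .
\]
The gradient of $H_\mu$ is the maximizer and is $(m\mu)^{-1}$-Lipschitz. By the parallelogram law, iteration $k\ge3$ is an ADMM step on
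\[
\Lambda_k(x,\zeta,v)=r(x)+H_{\mu_k}(\zeta)+\langle v,Ax-b-\zeta\rangle+\tfrac{s_k}2\|Ax-b-\zeta\|^2,
\]
with $\frac{s_k}2\|x-x_{k-1}\|_Q^2$ added in the $x$-update. For DSAD, $\|x\|_Q^2=\frac d2\sum_{\mathcal E}\|\w_l+\w_j\|^2$ and the update is one sweep. For PDSAD, the blocks $\mathbf T_l$ are added to $Q$, so $Q\succeq\chi I$, and the update is an exact minimization.

Define the scaled increments
\begin{gather*}
\dot x_k=s_k(x_k-x_{k-1}),\qquad\dot\zeta_k=s_k(\zeta_k-\zeta_{k-1}),\qquad\dot v_k=v_k-v_{k-1},\\
e_k^2=\|\dot x_k\|^2+\|\dot\zeta_k\|^2+\|\dot v_k\|^2 .
\end{gather*}
The last two updates give $v_k=\nabla H_{\mu_k}(\zeta_k)\in B$. Hence, for some $\nu_k$ in the normal cone of $B$ at $v_k$,
\begin{equation}\label{dual}
\zeta_k=\nu_k+\mu_k\nabla\phi(v_k),\qquad Ax_k-b=\zeta_k+\dot v_k/s_k .
\end{equation}
There is also $t_k\in\partial r(x_k)$ such that
\begin{equation}\label{primal}
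\Gamma_k:=t_k+A\T v_k\quad\text{satisfies}\quad\|\Gamma_k\|\le Ce_k .
\end{equation}
Indeed, PDSAD gives $\Gamma_k=-A\T\dot\zeta_k-Q\dot x_k$. In DSAD, each coordinate is optimal at an intermediate point of the sweep. This adds to $\Gamma_k$ the strictly upper triangular part of $A\T A+Q$ applied to $\dot x_k$.

Finally, put $\ell(x,v)=r(x)+\langle v,Ax-b\rangle$, $\ell_k=\ell(x_k,v_k)$, and $\delta_k=\mu_{k-1}-\mu_k$. Both schedules satisfy $s_k/\mu_k=k/\beta$ and $\mu_k/(2k)\le\delta_k\le2\mu_k/k$.

\smallskip
\noindent{\em Step 2. Descent of a potential:}
We construct numbers $E_k$, $k\ge3$, and an index $3\le k_0\le C$ such that
\begin{gather}
0\le E_k-\ell_k+\mu_k\phi(v_k)\le Ce_k^2,\qquad E_k\ge H_0(Ax_k-b)-C,\label{near}\\
E_k\le E_{k-1}-\frac{e_k^2}{Cs_k}+\delta_k\phi(v_{k-1})+\frac{C\mu_k^2}k\qquad(k>k_0),\label{desc}
\end{gather}
and $E_k\le E_{k-1}+C$ for all $k\ge4$.

Let $k\ge4$ and $\tilde v=\nabla H_{\mu_k}(\zeta_{k-1})$. Subtract the optimality conditions of $\tilde v$ and $v_{k-1}$, and use monotonicity of the normal cone. This gives $m\mu_k\|\tilde v-v_{k-1}\|\le\delta_k\|\nabla\phi(v_{k-1})\|$, so $\|\tilde v-v_{k-1}\|\le C/k$. Consequently,
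\[
H_{\mu_k}(\zeta_{k-1})-H_{\mu_{k-1}}(\zeta_{k-1})\le\delta_k\phi(\tilde v)\le\delta_k\phi(v_{k-1})+C\mu_k/k^2 .
\]
Raising $s_{k-1}$ to $s_k$ increases the augmented Lagrangian by at most $C\|\dot v_{k-1}\|^2/k$. Since $\mu_k/k^2\le s_k\mu_k/k^2=\mu_k^2/(\beta k)$, both changes are covered by
\[
\Theta_k=\delta_k\phi(v_{k-1})+C\big(\mu_k^2+\|\dot v_{k-1}\|^2\big)/k .
\]

Let $D_k\ge0$ be the decrease of $\Lambda_k$ in the $x$-update. The $\zeta$-update decreases it by $\|\dot\zeta_k\|^2/(2s_k)$ plus a Bregman distance of $H_{\mu_k}$. By convexity and smoothness, that distance is at least $\frac{m\mu_k}2\|v_k-\tilde v\|^2$. Thus $\bar\Lambda_k=\Lambda_k(x_k,\zeta_k,v_k)$ satisfies
\begin{equation}\label{al}
\bar\Lambda_k-\bar\Lambda_{k-1}\le-D_k-\frac{\|\dot\zeta_k\|^2}{2s_k}-\frac{m\mu_k}2\|v_k-\tilde v\|^2+\frac{\|\dot v_k\|^2}{s_k}+\Theta_k .
\end{equation}

\emph{DSAD.} Each coordinate problem has strong convexity modulus at least $ds_k-M\varrho$. Hence $D_k\ge d\|\dot x_k\|^2/(4s_k)$ once $ds_k\ge2M\varrho$. Put $\vartheta=m\beta=ms_k\mu_k>1$. Smoothness gives $\|\dot\zeta_k\|\ge\vartheta\|v_k-\tilde v\|$, and therefore
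\begin{align*}
\tfrac12\|\dot\zeta_k\|^2+\tfrac\vartheta2\|v_k-\tilde v\|^2&\ge\tfrac{\vartheta-1}{2\vartheta}\|\dot\zeta_k\|^2+\vartheta\|v_k-\tilde v\|^2\\
&\ge\tfrac{\vartheta-1}{2\vartheta}\|\dot\zeta_k\|^2+\tfrac{1+\vartheta}2\|\dot v_k\|^2-C/k^2 ,
\end{align*}
by Young's inequality. With $E_k'=\bar\Lambda_k$, we obtain for $k\ge C$ and some $C_1\le C$
\begin{equation}\label{pre}
E_k'-E_{k-1}'\le-e_k^2/(C_1s_k)+\Theta_k .
\end{equation}

\emph{PDSAD.} Here $D_k\ge\|\dot x_k\|_Q^2/(2s_k)$. Since $s_k\mu_k\to0$, the dual ascent in \eqref{al} needs a different control. Put $\theta=s_k/s_{k-1}$ and $a=\dot\zeta_k+\dot v_k$. By \eqref{dual}, $A\dot x_k=a-\theta\dot v_{k-1}$. Weak convexity gives $\langle t_k-t_{k-1},\dot x_k\rangle\ge-M\varrho\|\dot x_k\|^2/s_k$, which reads
\[
\langle a-\dot\zeta_{k-1},a-\theta\dot v_{k-1}\rangle+\langle Q(\dot x_k-\dot x_{k-1}),\dot x_k\rangle\le M\varrho\|\dot x_k\|^2/s_k .
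\]
Apply $2\langle a-a',a-a''\rangle\ge\|a\|^2-\|a'\|^2-\|a''\|^2$ to the first term, and its analogue in the $Q$-norm with $a''=0$ to the second. For $V_k=\|\dot x_k\|_Q^2+\|\dot\zeta_k\|^2+\|\dot v_k\|^2$, this yields
\[
V_k+2\langle\dot\zeta_k,\dot v_k\rangle\le V_{k-1}+(\theta^2-1)\|\dot v_{k-1}\|^2+2M\varrho\|\dot x_k\|^2/s_k ,
\]
where $\theta^2-1\le C/k$. By \eqref{dual}, monotonicity, Young's inequality, and $s_k^2\mu_k=\beta$,
\[
2\langle\dot\zeta_k,\dot v_k\rangle\ge2s_k\big(m\mu_k\|\dot v_k\|^2-C\delta_k\|\dot v_k\|\big)\ge\frac{m\beta}{s_k}\|\dot v_k\|^2-\frac{C\mu_k^2}k .
\]
Set $E_k'=\bar\Lambda_k+2V_k/(m\beta)$. The choice of $\chi$ gives $\frac{4M\varrho}{m\beta}\|\dot x_k\|^2\le\frac14\|\dot x_k\|_Q^2$. Combining these estimates with \eqref{al},
\[
E_k'-E_{k-1}'\le-\frac1{s_k}\Big(\tfrac14\|\dot x_k\|_Q^2+\tfrac12\|\dot\zeta_k\|^2+\|\dot v_k\|^2\Big)+\Theta_k ,
\]
so \eqref{pre} holds again.

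In both cases, take $E_k=E_k'+\|\dot v_k\|^2/(2C_1s_k)$. As $s_k/k\le k^{-1/2}$, the added term absorbs $C\|\dot v_{k-1}\|^2/k$ for $k\ge C$, which proves \eqref{desc}. Earlier steps increase $E_k$ by at most $C$, because $B$ is bounded. The first part of \eqref{near} follows from $\bar\Lambda_k=\ell_k-\mu_k\phi(v_k)+\|\dot v_k\|^2/(2s_k)$. The second follows from $r\ge0$, $\|Ax_k-b-\zeta_k\|\le C$, and the Lipschitz continuity of $H_0$.

Let $\hat E_k=E_k+C\sum_{j>k}\mu_j^2/j$, with the last constant of \eqref{desc}. Since $\phi\le0$ on $B$,
\begin{equation}\label{mono}
0\le\hat E_k-E_k\le C\mu_k^2,\qquad\hat E_{k-1}-\hat E_k\ge e_k^2/(Cs_k)\quad(k>k_0).
\end{equation}
Thus $E_k$ has a finite limit $E^*$, and $E^*-C\mu_k^2\le E_k\le E_3+C$ for $k\ge k_0$. The upper bound also holds for $3\le k\le k_0$.

\smallskip
\noindent{\em Step 3. Convergence of the primal variables:}
In Steps 3 and 4, $k$ is large, and the constants in $O(\cdot)$ may depend arbitrarily on the instance and the run. They do not enter \eqref{count}. Put $\tilde e_k=e_k/\mu_k$.

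The \emph{pattern} $\pi$ of $u=(x,v)$ records the knot, or the open interval cut out by the knots, that contains each penalized coordinate of $x$. It also records which coordinates of $v$ lie at which endpoint of $B$. There are finitely many patterns. Freezing the coordinates at knots and endpoints leaves an affine space, with free coordinates $x_J$ and $v_I$. At points with pattern $\pi$, the function $\ell$ agrees with a quadratic polynomial $\ell_\pi$ on this space. If $u_k=(x_k,v_k)$ has pattern $\pi$, then $(\nu_k)_I=0$, and \eqref{dual} and \eqref{primal} give
\begin{equation}\label{grad}
\nabla\ell_\pi(u_k)=\mu_k\big(0,\nabla_I\phi(v_k)\big)+O(e_k).
\end{equation}

Call $\pi$ \emph{regular} if the affine set $Z_\pi$ of critical points of $\ell_\pi$ is non-empty. Otherwise the affine map $\nabla\ell_\pi$ is bounded away from zero, and so is $e_k$ along that pattern.

For regular $\pi$, the polynomial $\ell_\pi$ has a constant value $a_\pi$ on $Z_\pi$. Let $\bar u=(\bar x,\bar v)$ be the projection of $u_k$ onto $Z_\pi$. The pseudo-inverse of the Hessian gives
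\begin{equation}\label{first}
\|u_k-\bar u\|=O(e_k+\mu_k),\qquad\ell_k=a_\pi+O(e_k^2+\mu_k^2).
\end{equation}
Since the Hessian is symmetric, $\nabla\ell_\pi(u_k)$ is orthogonal to the directions of $Z_\pi$. By \eqref{grad}, the gradient of $\phi$ along these directions is $O(\tilde e_k)$ at $u_k$, and hence $O(\tilde e_k+\mu_k)$ at $\bar u$. The restriction of $\phi$ to $Z_\pi$ is a convex quadratic that is bounded below, so it has a minimum $b_\pi$, and $\phi(\bar v)-b_\pi=O(\tilde e_k^2+\mu_k^2)$. Using \eqref{first} and $e_k\le\tilde e_k^2+\mu_k^2$, we get
\begin{equation}\label{second}
\phi(v_k)=b_\pi+O(\tilde e_k^2+\mu_k).
\end{equation}

We next claim that, for every pattern,
\begin{equation}\label{level}
E_k-E^*+\mu_k\phi(v_k)=O(e_k^2+\mu_k^2).
\end{equation}
If $\pi$ is regular and $a_\pi=E^*$, this follows from \eqref{near} and \eqref{first}. If $a_\pi\ne E^*$, the same estimates and $E_k\to E^*$ keep $e_k$ away from zero, as happens for irregular patterns. Then \eqref{level} holds because its left side is bounded.

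Now rescale the potential as $F_k=(E_k-E^*)/\mu_k\ge-C\mu_k$. Dividing \eqref{desc} by $\mu_k$ gives, for some $\kappa>0$,
\[
F_k\le F_{k-1}-\frac{2\kappa\tilde e_k^2}k+\frac{\delta_k}{\mu_k}\big(F_{k-1}+\phi(v_{k-1})\big)+\frac{C\mu_k}k .
\]
By \eqref{level}, the last two terms are $O(\mu_k(\tilde e_{k-1}^2+1)/k)$. For a large enough constant $\kappa_1$, the sequence $\hat F_k=F_k+\kappa\tilde e_k^2/k+\kappa_1\mu_k$ therefore satisfies
\begin{equation}\label{Fdesc}
\hat F_{k-1}-\hat F_k\ge\kappa\tilde e_k^2/k .
\end{equation}
It decreases to a finite limit $F^*$, and
\begin{equation}\label{sum}
\sum_k\frac{e_k^2}{s_k\mu_k}=\beta\sum_k\frac{\tilde e_k^2}k<\infty .
\end{equation}
As $s_k\mu_k\le\beta$, we have $e_k\to0$, so eventually every pattern that occurs is regular.

By \eqref{second} and \eqref{level}, $\hat F_k=-b_\pi+O(\tilde e_k^2+\mu_k)$. Along a pattern with $-b_\pi\ne F^*$, the quantity $\tilde e_k$ stays away from zero. Hence, for every pattern,
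\[
0\le\Delta_k:=\hat F_k-F^*=O(\tilde e_k^2+\mu_k).
\]
With \eqref{Fdesc}, this gives $(1+\kappa_2/k)\Delta_k\le\Delta_{k-1}+O(k^{-3/2})$ for some $\kappa_2>0$. Fix $0<\eta<\min\{\kappa_2,\frac12\}$. Then $k^\eta\Delta_k\le(k-1)^\eta\Delta_{k-1}+O(k^{\eta-3/2})$, so $\Delta_k=O(k^{-\eta})$. By Cauchy--Schwarz and \eqref{Fdesc},
\[
\sum_{K<k\le2K}\frac{e_k}{s_k}=\beta\sum_{K<k\le2K}\frac{\tilde e_k}k\le\beta\sqrt{\Delta_K/\kappa}=O(K^{-\eta/2}).
\]
Summing over dyadic $K$ shows that $x_k$ and $\zeta_k$ have finite length, and hence converge.

\smallskip
\noindent{\em Step 4. Convergence of the dual variables:}
Consider the indices with a fixed pattern $\pi$ that occurs infinitely often. A critical point of $\ell_\pi$ satisfies $(A\bar x-b)_I=0$, so $(Ax_k-b)_I$ lies in the range of the submatrix $A_{IJ}$. Let $\Pi$ be the orthogonal projection onto $\ker A_{IJ}\T$. By \eqref{dual},
\[
\|\Pi\nabla_I\phi(v_k)\|\le e_k/(s_k\mu_k).
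\]
Also, $A_{IJ}\T(v_k)_I$ converges along these indices by \eqref{primal}, because $(t_k)_J$ is an affine function of $x_k$.

The affine map $v_I\mapsto(A_{IJ}\T v_I,\Pi\nabla_I\phi(v))$ is injective. Indeed, a vector $a$ in the kernel of its linear part satisfies $a\T(\nabla^2_{II}\phi)a=0$. Applying a left inverse for each pattern, we obtain a finite set $\mathcal V$ with
\[
\dist(v_k,\mathcal V)\le o(1)+O\big(e_k/(s_k\mu_k)\big).
\]

Fix $\eta>0$. At large indices with $\dist(v_k,\mathcal V)\ge\eta$, the ratio $e_k/(s_k\mu_k)$ is bounded below, so $\|\dot v_k\|=O(e_k^2/(s_k\mu_k))$. By \eqref{sum}, these steps have finite total length.

The sequence $v_k$ is bounded and its steps vanish, so its cluster set is connected. If that set had two points, it would contain a point outside $\mathcal V$. The sequence would then cross a small annulus around this point infinitely often, at a positive distance from $\mathcal V$. This contradicts the finite total length, so $v_k$ converges. By Step 1, so do all variables of Algorithm~\ref{alg}.

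\smallskip
\noindent{\em Step 5. Consensus and the centralized KKT conditions:}
Write $\nu_k=(\sqrt c\,\hat\z,\sqrt{d/2}\,\hat\g_{lj})$ and omit the iteration index. Then $\Psi_i\in\partial\rho_\tau(\hat z_i)$ and $\xi_{lj,p}\in\omega\,\partial|\hat g_{lj,p}|$. By \eqref{dual},
\begin{equation}\label{feas}
\|\zeta_k-\nu_k\|+\|Ax_k-b-\nu_k\|\le C(e_k+\mu_k).
\end{equation}
In particular, $|w_{l,p}-w_{j,p}-\hat g_{lj,p}|\le\eta:=C(e_k+\mu_k)$ on every edge.

Suppose that the sorted values $w_{1,p},\dots,w_{L,p}$ have a gap larger than $\eta$. Let $S$ be a side of the gap with $|S|\le L/2$. The multipliers $\xi_{lj,p}$ with $l\in S$ and $j\notin S$ then all equal $\omega$ or all equal $-\omega$. Block $l$ of $\Gamma_k$ is
\begin{equation}\label{block}
\mathbf t_l-(\X^{(l)})\T\bPsi_l+\sum_{j\in\mathcal N_l}\bxi_{lj},\qquad\mathbf t_l\in M\,\partial P_{\lambda,\gamma}(\w_l).
\end{equation}
Summing its $p$th entry over $S$ gives $\omega\,\mathrm{cut}(S)\le|S|(\omega_0+Ce_k)$, so $e_k\ge(\iota\omega-\omega_0)/C$. In that case $2R\le Ce_k$. If there is no such gap, the values differ by at most $L\eta$. In both cases,
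\begin{equation}\label{cons}
\max_{l,j}\|\w_l-\w_j\|\le C(e_k+\mu_k).
\end{equation}

Let $\hat w_p$ be the point of $[\min_lw_{l,p},\max_lw_{l,p}]$ closest to zero. Then $\partial|w_{l,p}|\subseteq\partial|\hat w_p|$ for every $l$. Hence $\mathbf t_l$ is within $M\varrho\|\w_l-\hat\w\|$ of the convex set $M\,\partial P_{\lambda,\gamma}(\hat\w)$. Summing \eqref{block} over all nodes cancels the edge multipliers. Together with \eqref{feas} and \eqref{cons}, this proves
\begin{equation}\label{Rk}
\Res_k\le C(e_k+\mu_k).
\end{equation}
Since $e_k+\mu_k\to0$ and the sub-differentials have closed graphs, part (a) follows. By \eqref{sum}, $\frac1K\sum_{K<k\le2K}e_k^2=o(\mu_K^2)$, which gives part (c).

\smallskip
\noindent{\em Step 6. Counting the non-stationary iterates:}
Let $0<\epsilon\le1$. We first show that the indices $k\ge3$ with $e_k+\mu_k\le3\epsilon$ split into at most $N$ classes, within each of which
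\begin{equation}\label{sard}
|\ell_k-\ell_{k'}|\le C\epsilon .
\end{equation}
By \eqref{feas} and \eqref{cons}, there is $\eta=C\epsilon$ that bounds all the quantities $|w_{l,p}-w_{1,p}|$, $|\hat g_{lj,p}|$ and $|\hat z_i-(y_i-\xb_i\T\w_1)|$ at these indices.

Consider the $n+5P$ affine functions $y_i-\xb_i\T\w_1$ and $w_{1,p}-a$, where $p\le P$ and $a$ is a knot. Classify $k$ by whether each function is above $\eta$, below $-\eta$, or in $[-\eta,\eta]$. Pick one representative of each class and increase $\eta$ slightly. The representatives then lie in distinct open cells of an arrangement of $2n+10P$ hyperplanes in $\mathbb R^{P+1}$. Such an arrangement has at most $N$ cells.

Take two indices in one class, and mark the variables of the second by primes. With $q=Ax-b-\nu$, direct expansion gives
\begin{align*}
\ell-\ell'={}&\tfrac12\langle\Gamma+\Gamma',x-x'\rangle+\tfrac12\langle q+q',v-v'\rangle+\tfrac12\langle\nu+\nu',v-v'\rangle\\
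&+\big[r(x)-r(x')-\tfrac12\langle t+t',x-x'\rangle\big].
\end{align*}
Each of the four terms is at most $C\epsilon$ in absolute value:
\begin{itemize}
\item For the first two, use \eqref{primal}, \eqref{feas}, and the bounds on $x$ and $v$.
\item In the third, a sample whose affine function lies outside $[-\eta,\eta]$ has $\hat z_i$ and $\hat z_i'$ of the same strict sign, so $v_i=v_i'$. All other entries of $\nu$ and $\nu'$ are at most $C\epsilon$ in absolute value.
\item The bracket is a sum over coordinates. If $w_{1,p}$ is within $\eta$ of a knot, then $|w_{l,p}-w_{l,p}'|\le4\eta$, and the summand is at most $8M\lambda\eta$ in absolute value. Otherwise $w_{l,p}$ and $w_{l,p}'$ lie in the same open quadratic piece, and the summand is zero.
\end{itemize}
This proves \eqref{sard}.

By \eqref{dual} and \eqref{near}, $E_3\le C$, so $|\hat E_k|\le C$. Fix $K\ge k_0$, and count only indices in $(K,2K]$. Telescoping \eqref{mono} gives
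\begin{equation}\label{crude}
\#\{k:e_k>\epsilon\}\le Cs_K/\epsilon^2\qquad\text{for all }\epsilon>0.
\end{equation}

Now let $\mu_K\le\epsilon\le1$, and consider the indices with $\epsilon<e_k\le2\epsilon$. They satisfy $|\hat E_k-\ell_k|\le C\epsilon$ by \eqref{near} and \eqref{mono}. If $k_1<\dots<k_j$ are those in one class, then
\[
(j-1)\frac{\epsilon^2}{Cs_K}\le\hat E_{k_1}-\hat E_{k_j}\le C\epsilon .
\]
So there are at most $CNs_K/\epsilon$ such indices in total. Sum this bound over the scales $\epsilon,2\epsilon,4\epsilon,\dots$ up to one, and use \eqref{crude} above one. The result is
\[
\#\{k:e_k>\epsilon\}\le CNs_K/\epsilon\qquad\text{for all }\epsilon\ge\mu_K .
\]
With \eqref{Rk} and \eqref{crude}, this proves \eqref{count} for $\epsilon\ge C\mu_K$. For smaller $\epsilon$, the right side of \eqref{count} exceeds $K$ after enlarging $C$, because $s_K/\mu_K=K/\beta$. The other claims in (b) follow by making that right side at most $K/2$.
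\end{proof}

\begin{remark}\label{radius}
Step 2 gives $H_0(Ax_k-b)\le E_3+C$, with $C$ independent of $R$. This bounds the local losses and the edge differences, and hence $\|\X\w_1^{(k)}\|$. If $\X$ has full column rank, then for $k\ge3$
\[
\|\w_l^{(k)}\|\le\frac{C(1+|E_3|)}{\min\{\tau,1-\tau\}}\Big(1+\frac1{\sigma_{\min}(\X)}\Big).
\]
Thus (b) is uniform over bounded data and starting points whenever the pooled design is well conditioned. No condition on its submatrices is needed.
\end{remark}

\begin{remark}
The hypothesis $\omega>\omega_0$ of \cite{dsad} implies ours when $\iota\ge1$, but it is not sufficient on every graph. Take a path with $L$ even, $M=P=1$, all predictors equal to one, and $\tau=\frac12$. Let the responses be $1$ on the first half and $-1$ on the second, so that $\omega_0=\frac12+\lambda$. At a consensus limit, the multipliers $\Psi_i$ of one half sum to $\pm L/4$. Summing the intercept entry of \eqref{block} over that half forces $\omega\ge L/4$.
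\end{remark}

\section{Worst-Case Results}
This section evaluates Algorithm~\ref{alg} analytically on small instances. We allow either coefficient update, any sequence $s_k\ge1$, and any non-increasing sequence $\mu_k\in[0,\beta]$. This includes unsmoothed ADMM with a fixed penalty.

Let $\mathcal D_Y$ be the class of instances with $L=2$, $M=6$, $P=1$, predictors in $[-1,1]$, $|y_i|\le Y$, $\sigma_{\min}(\X)\ge2$, $\tau\in[\frac12,\frac34]$, and $\lambda\le1$. The starting point has $\w_l=\g_{lj}=\bxi_{lj}=\mathbf 0$, $\z=\y$, and $|\Psi_i|\le1$. By Remark~\ref{radius}, for admissible parameters with $\omega\ge11$, Theorem~\ref{main} holds on all of $\mathcal D_Y$ with a single constant.

\begin{theorem}[Sharpness]\label{lower}
Fix $c,d,\beta,\chi,\omega>0$, and fix $\gamma>2$ with $6\varrho<d$. There are $Y,\epsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every schedule and every $K$, some instance in $\mathcal D_Y$ has
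\[
\min_{1\le k\le K}\Res_k\ge\epsilon_0\max\big\{\mu_K,\min\{1,1/S_K\}\big\},\qquad S_K=\sum_{k=1}^K1/s_k .
\]
\item[(b)] For every constant schedule $(s,\mu)$, some instance in $\mathcal D_Y$ has $\Res_k\ge\epsilon_0/s^2$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Give both nodes the same (predictor, response) samples: the four points $(\pm1,\pm Y)$ and a pair $\pm(\varsigma,y_0)$. Take $Y\ge\beta+2$. Initially, let $\Psi_i=\rho_\tau'(y_i)$ if $|y_i|=Y$, and $\Psi_i=0$ otherwise.

By symmetry, $\w_1=\w_2=\g_{12}=\g_{21}$ and $\bxi=\mathbf 0$ throughout. The two design columns are orthogonal. Hence both coefficient updates have the form \eqref{par} in each coordinate, with some $\Upsilon\ge d$. While the fitted values are at most $Y-\beta-1$ in absolute value, each sample with $|y_i|=Y$ keeps its multiplier and satisfies its constraint exactly. The contributions of these samples to the slope update cancel. When $\tau=\frac12$, the intercept stays zero.

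\smallskip
\noindent{\em Step 1. Smoothing bias:}
Suppose $\mu_K>0$, and take $\tau=\frac12$, $\varsigma=0$, and $y_0=\mu_K/2$. Then $\w_l$ stays zero. The multiplier of the sample $(0,y_0)$ satisfies
\[
\psi_k=\psi_{k-1}+cs_k(y_0-z_k)=\tfrac12\,\partial_zf(z_k,\mu_k).
\]
For $k\le K$, the inequality $\psi_k>\frac14$ would imply $z_k>y_0$ and so $\psi_k<\psi_{k-1}$. Likewise, $\psi_k<0$ would imply $\psi_k>\psi_{k-1}$. By induction, $\psi_k\in[0,\frac14]$. Thus $\hat z_i=0$ on both samples of the pair, and \eqref{res} gives $\Res_k\ge\mu_K/2$.

\smallskip
\noindent{\em Step 2. Slow drift:}
Take $\varsigma=0$, $y_0=Y$, and $\tau=\frac12+\eta$, where $\eta=\min\{\frac14,c/S_K\}$. The slope stays zero. The intercept has $\Upsilon\ge6c$ and increases by $6\eta/(s_k\Upsilon)$ at step $k$, so it stays in $[0,1]$ up to time $K$. The intercept entry of $\X\T\bPsi$ therefore remains $12\eta$, and $\Res_k\ge12\eta$. This proves (a).

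\smallskip
\noindent{\em Step 3. A repelling KKT point:}
Put $t=1/s$ and $\tilde\mu=s^2\mu$. If $\tilde\mu$ exceeds a fixed positive constant, Step 1 proves (b). We may therefore take $\tilde\mu$ as small as needed. All constants below are independent of $s$.

Fix $\kappa\in(0,1]$ with $4c\kappa^2<6\varrho$, and choose
\[
\tau=\tfrac12,\qquad\varsigma=\kappa t,\qquad\lambda=\varsigma/12,\qquad w^\circ=(1+\gamma)\lambda/2,\qquad y_0=\varsigma w^\circ .
\]
The slope $w_k$ and the multiplier $\psi_k$ of the sample $(\varsigma,y_0)$ satisfy $w_1=\psi_0=0$ and, for $k\ge1$,
\begin{equation}\label{scalar}
\begin{aligned}
\psi_k&=\psi_{k-1}+c\kappa(w^\circ-w_k)-csz_k,\qquad\psi_k\in\tfrac12\,\partial_zf(z_k,\mu),\\
s\Upsilon(w_{k+1}-w_k)&\in2\varsigma(2\psi_k-\psi_{k-1})-6\,\partial g_{\lambda,\gamma}(w_{k+1}).
\end{aligned}
\end{equation}

This recursion is bounded. Each step changes $w_k$ by at most $4\kappa/d$. While $w_k\ge w^\circ+1$, the multiplier falls by at least $c(\kappa-\tilde\mu)$ per step until it stays at $-\frac12$. After that, $w_k$ decreases, since $\varsigma>6\lambda$. The case $w_k\le w^\circ-1$ is symmetric. So a large fixed $Y$ makes \eqref{scalar} valid for all $k$.

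Let $u_k=(sw_{k+1},\psi_k)$ and $\mathcal O=(s\lambda,s\gamma\lambda)\times(-\frac12,\frac12)$. This rectangle does not depend on $s$. Neither does its point $u^\circ=(sw^\circ,\psi^\circ)$, where $\psi^\circ=3g'_{\lambda,\gamma}(w^\circ)/\varsigma$. When $u_k\in\mathcal O$, we have $z_k=2\mu\psi_k$, and \eqref{scalar} is affine with a fixed point $\bar u=u^\circ+O(\tilde\mu)$. Writing $(a_k,b_k)=u_k-\bar u$, it becomes
\begin{align*}
b_k-b_{k-1}&=-t(c\kappa a_{k-1}+2c\tilde\mu b_k),\\
\Upsilon(a_k-a_{k-1})&=t\big(6\varrho a_k+2\kappa(2b_k-b_{k-1})\big).
\end{align*}
Since $\Upsilon>6\varrho$, this reads $u_k-\bar u=(I+tJ)(u_{k-1}-\bar u)$, where $J$ is continuous in $\tilde\mu$ and $t\in[0,1]$. At $\tilde\mu=0$, the eigenvalues of $J$ solve
\[
(\Upsilon-6\varrho t)\theta^2-(6\varrho-4c\kappa^2t)\theta+2c\kappa^2=0,
\]
so their real parts are positive. By compactness, this persists for small $\tilde\mu$. The solution $W\succ0$ of $J\T W+WJ=I$ is then uniformly bounded, as is its inverse. Moreover, $\|(I+tJ)u\|_W\ge\|u\|_W$.

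Take a $W$-ball of fixed radius around $\bar u$ inside $\mathcal O$. If it contains $u_k$, it also contains $u_{k-1}$. Since $u_0=(0,0)\notin\mathcal O$, no iterate enters it. Hence $\|u_k-\bar u\|\ge\eta_0$ for all $k$ and some constant $\eta_0>0$.

Suppose now that $\Res_k<\epsilon t^2$ for a small $\epsilon$, and let $\hat w$ be the slope entry of $\hat\w$ in \eqref{res}. Then
\begin{equation}\label{slope}
\dist\big(4\varsigma\psi_k,12\,\partial g_{\lambda,\gamma}(\hat w)\big)\le\epsilon t^2 ,
\end{equation}
so $|\psi_k|\le\frac14+O(\epsilon)<\frac12$. Thus $\hat z_i=0$ on the pair, and subtracting its two constraints gives $\varsigma|\hat w-w^\circ|\le\epsilon t^2$. It follows that $s|w_k-w^\circ|=O(\epsilon)$ and, by \eqref{slope}, that $\psi_k=\psi^\circ+O(\epsilon)$. The first line of \eqref{scalar} then gives $\psi_{k-1}=\psi^\circ+O(\epsilon+\tilde\mu)$. Therefore $\|u_{k-1}-\bar u\|=O(\epsilon+\tilde\mu)$, which is a contradiction for small $\epsilon$ and $\tilde\mu$.
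\end{proof}

Theorem~\ref{lower} has three consequences on $\mathcal D_Y$.
\begin{itemize}
\item The worst-case value of $\min_{k\le K}\Res_k$ is $\Theta(K^{-1/2})$ for DSAD and $\Theta(K^{-2/3})$ for PDSAD.
\item Fixed parameters give no uniform rate. Even if $(s,\mu)$ is tuned to $K$, the worst case is at least $\epsilon_0\max\{s^{-2},\min\{1,s/K\}\}\ge\epsilon_0K^{-2/3}$. This is consistent with the linear rates in \cite{lycm}, where the penalty threshold depends on the instance.
\item No schedule with $\inf_ks_k^2\mu_k>0$ has a uniform rate $o(K^{-2/3})$. Such a rate would force $\mu_k=o(k^{-2/3})$ and hence $S_K=o(K^{2/3})$, contradicting (a). In the same way, the coupling $\inf_ks_k\mu_k>0$ used in \cite{dsad,siad} excludes $o(K^{-1/2})$.
\end{itemize}

\section{Conclusion}
This paper established primal-dual convergence of DSAD and identified its exact uniform rate as $k^{-1/2}$. A parallel update lets the smoothing decay as the inverse square of the penalty, which improves the exact rate to $k^{-2/3}$. Two limitations remain. The factor $N$ in the finite-time bound grows exponentially with the number of predictors, and we do not know whether it can be made polynomial. Also, the lower bounds concern Algorithm~\ref{alg} only, and they do not rule out a better time-varying schedule with $\inf_ks_k^2\mu_k=0$.

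\end{document}
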